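# A Short Proof That Cascades Amplify Initial Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner presents an idea to $n$ areas in an order fixed in advance. Each area follows the majority of the earlier decisions it sees if the margin reaches its threshold. Otherwise it follows its own preference, which is favorable with probability $p$, independently of all others. Hajiaghayi, Mahini, and Sawant proved that, when all earlier decisions are visible, the expected number of adopters is at least $np$ for $p\ge\frac12$ and at most $np$ for $p\le\frac12$. We derive both bounds, on any influence graph, from one telescoping sum and the triangle inequality. We also give a short proof of their result that, when all earlier decisions are visible and the thresholds are hidden and i.i.d., a best fixed order visits the most favorable areas first.

## 1 Introduction

Communities that meet a new idea late often judge it by its reception elsewhere. A few early successes can carry it through a society, and a few early failures can stop it. It is therefore natural to ask whether a planner who chooses the order of introduction can make an unpopular idea succeed.

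We study this question in the model of Hajiaghayi, Mahini, and Sawant [1]. A society has $n$ areas. Area $v$ has a positive integer *threshold* $c_v$ and a random *initial preference*. The preferences are independent, and that of $v$ is favorable with probability $p_v$, its *initial acceptance probability*. The areas decide one at a time. If the acceptances and rejections seen by $v$ differ in number by at least $c_v$, then $v$ joins the larger side. Otherwise it acts on its preference.

In the *full propagation* setting an area sees all earlier decisions. In the *partial propagation* setting it sees only those of its neighbors in an influence graph. A *non-adaptive spreading strategy* is an order of the areas chosen before any decision is made. Appendix A gives two small examples.

### 1.1 Related Work

The model goes back to Arthur [2]. Chierichetti, Kleinberg, and Panconesi [3] posed the scheduling problem on graphs. For identical areas with $p<\frac12$, they bounded the expected number of adopters under a non-adaptive strategy by $n/2$. The main theorem of Hajiaghayi, Mahini, and Sawant [1, Theorem 1] gives the sharp bound $np$ for full propagation and arbitrary thresholds. Their proof controls the ratio of the two tails of the running margin, at every time and every level, by an induction with three cases and a parity analysis.

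Martin, Schoenebeck, and Wellman [4, Theorem 7.6] independently proved the upper bound $np$ for $p\le\frac12$ on every graph, and noted that their proof allows unequal thresholds. They also treat strategic agents, which we do not. Their proof combines an induction with a lemma of Mossel, Neeman, and Tamuz [5, Section 5]. The underlying fact is that a monotone Boolean function which is unbiased on fair bits is, on i.i.d. biased bits, at least as biased as a single bit.

That fact carries the difficulty, and it has several proofs. The standard one, going back to Moore and Shannon [6], differentiates the acceptance probability $h(p)$, establishes $p(1-p)h'\ge h(1-h)$, and integrates this inequality. For odd functions the fact is also a form of the biased Erdős–Ko–Rado theorem. This has a Fourier-analytic proof [7] and a short proof by Katona's circle method [8, 9]. The latter generates the bits from random points on a circle and then bounds the measure of a family of pairwise intersecting arcs.

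We owe the view of a decision as a monotone Boolean function to [4, 5]. The telescoping sum we apply to it is also classical. It is the Doob martingale of a function of fair coins, as used for hedging in the binomial model [10] and for biasing coin-tossing protocols (see, e.g., [11]). Our contribution is the observation that the triangle inequality, applied to this sum, already gives the sharp bound. We do not know of an earlier appearance of this argument.

### 1.2 Our Results

Our main result is a short, self-contained proof of the following theorem.

**Theorem 1.** *Fix an influence graph, thresholds, and a non-adaptive spreading strategy. If $p_k\ge p\ge\frac12$ for all $k$, then each area accepts with probability at least $p$, and the expected number of adopters is at least $np$. If $p_k\le p\le\frac12$ for all $k$, then both statements hold with "at most" in place of "at least".*

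Theorem 1 of [1] is the case of a complete graph with all $p_k=p$. The extra generality also follows from the approach of [4, 5], so what we offer is the proof. Its idea is that **every decision is the net gain of a gambler who only ever bets on favorable preferences.** The gambler ends with $+1$ or $-1$, so she must stake at least one unit in total. When all $p_k=p$, each unit staked earns $2p-1$ on average.

The proof, in Section 3, gives both directions at once and uses no outside result. It needs no tail estimates, differential inequality, Fourier analysis, or auxiliary random construction.

The monotonicity used there also gives a short proof of the other theorem proved in the body of [1], their Theorem 3. We present it in Section 4.

**Theorem 2.** *In the full propagation setting, suppose the thresholds are i.i.d., independent of the preferences, and hidden from the planner. Then any order with non-increasing initial acceptance probabilities maximizes the expected number of adopters among non-adaptive spreading strategies.*

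## 2 Notation and Preliminaries

Number the areas $1,\dots,n$ in the order of the strategy, and draw all preferences in advance. Let $s_v=1$ if area $v$ favors the idea and $s_v=-1$ otherwise. The $s_v$ are independent, and $E(s_v)=2p_v-1$.

Let $X_v=1$ if $v$ accepts and $X_v=-1$ if it rejects. Let $N(v)\subseteq\{1,\dots,v-1\}$ be the set of earlier areas that $v$ sees. The decision rule can be written as

$$
X_v=\operatorname{sgn}\Big(\sum_{u\in N(v)}X_u+\big(c_v-\tfrac12\big)s_v\Big). \tag{1}
$$

Indeed, the sum over $N(v)$ is an integer. It determines the sign if its absolute value is at least $c_v$, and $s_v$ determines the sign otherwise. The argument of $\operatorname{sgn}$ is never zero.

Thus $X_v$ is a function of $s=(s_1,\dots,s_n)\in\{-1,1\}^n$. We call a function $f$ of $s$ *monotone* if it is non-decreasing in each coordinate, and *odd* if $f(-s)=-f(s)$.

## 3 A Telescoping Bound on the Spread of an Idea

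We express a single decision as a sum of bets and then take expectations.

**Proof of Theorem 1.** Sums, positive multiples, and signs of monotone odd functions are monotone and odd. By (1) and induction on $v$, every $X_v$ is therefore monotone and odd.

Fix $v$. Let $M_k(s_1,\dots,s_k)$ be the *unweighted* average of $X_v$ over the $2^{n-k}$ choices of $s_{k+1},\dots,s_n$. Then $M_n=X_v$, and $M_0=0$ because $X_v$ is odd. Define the $k$-th stake by

$$
b_k=\tfrac12\big(M_k(s_1,\dots,s_{k-1},1)-M_k(s_1,\dots,s_{k-1},-1)\big).
$$

We have $b_k\ge0$ because $X_v$ is monotone. Since $M_{k-1}$ is the midpoint of these two values of $M_k$, we also have $M_k-M_{k-1}=b_ks_k$. Summing over $k$ gives, for every $s$,

$$
X_v=\sum_{k=1}^n b_ks_k,
\qquad\text{and hence}\qquad
\sum_{k=1}^n b_k\ \ge\ |X_v|=1. \tag{2}
$$

Now take expectations under the actual distribution of $s$. The stake $b_k$ depends only on $s_1,\dots,s_{k-1}$, so it is independent of $s_k$. If all $p_k\ge p\ge\frac12$, then (2) gives

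$$
2\Pr(X_v=1)-1=E(X_v)=\sum_{k=1}^n(2p_k-1)E(b_k)\ \ge\ (2p-1)\sum_{k=1}^nE(b_k)\ \ge\ 2p-1 .
$$

If all $p_k\le p\le\frac12$, both inequalities are reversed. So $\Pr(X_v=1)$ is at least $p$ in the first case and at most $p$ in the second. Summing over $v$ completes the proof. ∎

## 4 The Best Fixed Order for Random Thresholds

As in [1], we exchange two consecutive areas. We compare the two orders for fixed thresholds and preferences, which avoids computing transition probabilities.

**Proof of Theorem 2.** First fix all thresholds and preferences. Let $u$ and $w$ be consecutive areas with preferences $1$ and $-1$ respectively, and let $z$ be the sum of the decisions before them. We claim that every area's decision under the order $uw$ is at least its decision under $wu$.

- If $z\ge0$, then under $uw$ area $u$ accepts, and $w$ sees the margin $z+1$. Under $wu$ area $w$ sees only $z$.
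- If $z<0$, then under $wu$ area $w$ rejects, and $u$ sees the margin $z-1$. Under $uw$ area $u$ sees $z$.

In both cases (1) gives the claim for $u$ and $w$, and then, by induction, for all later areas.

Now list the preferences by position in the order, and let $g(s)$ be the number of adopters averaged over the thresholds. The graph is complete and the thresholds are i.i.d., so $g$ is the same function for every strategy. Exchanging two thresholds preserves their joint distribution. The claim therefore gives, at any two consecutive positions,

$$
g(\dots,1,-1,\dots)\ \ge\ g(\dots,-1,1,\dots). \tag{3}
$$

Suppose two consecutive areas have initial acceptance probabilities $\alpha\le\beta$, in that order. Exchanging them moves probability $\beta(1-\alpha)-\alpha(1-\beta)=\beta-\alpha$ from the preference pattern $(-1,1)$ to the pattern $(1,-1)$. The other two patterns keep their probabilities, and the remaining preferences are independent of these two. By (3), the expected number of adopters does not decrease. Such exchanges turn any order into any given non-increasing order, so the latter is optimal. ∎

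## A Examples

Both examples have three areas, full propagation, and a common initial acceptance probability $p$.

**Example 1.** If all thresholds are $1$, every area copies the first. Then $X_v=s_1$, the total stake is exactly $1$, and Theorem 1 is tight. If all thresholds are $2$, then $X_3$ is the majority of the three preferences, and (2) reads

$$
X_3=\tfrac12s_1+\tfrac12s_2+\mathbf 1[s_1\ne s_2]\,s_3 .
$$

The expected total stake is $1+2p(1-p)$. This is the factor by which the third decision amplifies the initial bias $2p-1$.

**Example 2.** Theorem 1 needs the order to be fixed in advance. Let $p=\frac12$ and let the thresholds be $3,3,1$. Start with an area of threshold $3$. If it accepts, schedule the area of threshold $1$ next, which gives $\frac52$ adopters in expectation. If it rejects, schedule the area of threshold $1$ last, which gives $\frac12+\frac14$. This adaptive strategy yields $\frac{13}8$ adopters in expectation, more than $np=\frac32$.
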